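# Dictionary-based Manifold Learning without Incoherence, at the Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to select, from a dictionary of $p$ functions, the $d$ functions that parametrize a sampled manifold. Zhang, Koelle and Meilă proved that TSLasso succeeds with probability at least $1-4n^{-2/d}$ for large $n$, under conditions on incoherence and signal strength. We give an estimator that needs neither condition and fails with probability exponentially small in $n$. Its sample size is of order $K^{d/(d+1)}L^{1/(d+1)}+L$, where $K$ measures the volume of the manifold at the relevant scale and $L$ is logarithmic in $p$. A matching lower bound holds for all estimators. We also prove recovery for the convex TSLasso program under weaker hypotheses than before.

## 1 Introduction

Coordinates on a data manifold are most useful when they have a meaning, as the torsion angles of a molecule do. Zhang, Koelle and Meilă [1] proposed to choose coordinates from a dictionary of meaningful functions. Their algorithm, TSLasso, regresses estimated tangent spaces on the dictionary gradients with a Group Lasso penalty.

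Their problem asks for functions that have full rank almost everywhere. Their guarantee needs more: the selected gradients must be well conditioned at every point, and nearly orthogonal to all the others. Its proof also needs a sample dense enough to estimate a tangent space at every data point.

This paper removes these requirements. We estimate tangent spaces only where $d+1$ data points happen to lie close together, which occurs long before the sample covers the manifold. We then show that, in the worst case, such coincidences are the only source of information.

**Problem Statement.** We observe i.i.d. points $\xi_1,\dots,\xi_n$ on a submanifold $\mathcal M\subset\mathbb R^D$ of known dimension $d$. We are given a dictionary $\mathcal F=\{f_j:j\in[p]\}$ with $p>d$. Only gradients are used, so the functions may be real-valued or angles. The goal is to find the $d$-subset $S\subset[p]$ for which $f_S$ has rank $d$ almost everywhere on $\mathcal M$.

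Section 2 fixes notation and Section 3 describes the algorithm. Section 4 states the guarantees, Section 5 gives examples, and Section 6 discusses earlier work. Proofs are in the supplementary materials.

## 2 Preliminaries: Gradients and Reach

Let $\mathbf T_\xi\in\mathbb R^{D\times d}$ be an orthonormal basis of the tangent space at $\xi$, and let $\Pi_\xi=\mathbf T_\xi\mathbf T_\xi^\top$. The manifold gradients $x_{\xi j}=\mathbf T_\xi^\top\nabla f_j(\xi)$ are the columns of $\mathbf X_\xi\in\mathbb R^{d\times p}$. We write $\|\cdot\|$ for the Euclidean and operator norms and $s(\cdot)$ for the smallest singular value. For a $d$-subset $A\subset[p]$, put
$$s_A(\xi)=s(\mathbf X_{\xi,A})=s(\Pi_\xi\nabla f_A(\xi)).$$
Thus $f_A$ has rank $d$ at $\xi$ exactly when $s_A(\xi)>0$.

We use two facts about compact submanifolds without boundary. By Federer [3, Theorem 4.18], the reach of $\mathcal M$ is at least $\tau$ if and only if
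$$\|(\mathbf I-\Pi_x)(y-x)\|\le \|y-x\|^2/(2\tau)\qquad\text{for all }x,y\in\mathcal M. \tag{1}$$
In that case the tangent variation bound of Boissonnat, Lieutier and Wintraecken [4] gives
$$\|\Pi_x-\Pi_y\|\le\|x-y\|/\tau\qquad\text{when }\|x-y\|\le\tau/4. \tag{2}$$

## 3 The TSRank algorithm

A wrong subset loses rank on a set of positive measure, and the true subset does not. TSRank therefore counts the points at which each subset appears to lose rank.

### 3.1 Loss Function

Suppose we have estimated bases $\widehat{\mathbf T}_i$, with projections $\widehat\Pi_i$, for $i$ in a set $I\subset[n]$. Let $\widehat{\mathbf X}_i=\widehat{\mathbf T}_i^\top[\nabla f_j(\xi_i)]_{j\in[p]}$. For a threshold $t>0$, the loss of a $d$-subset is
$$\mathcal L_t(A)=\#\{i\in I:s(\widehat{\mathbf X}_{iA})\le t\}.$$
For comparison, TSLasso on $N=|I|$ points minimizes
$$\frac12\sum_{i\in I}\|\mathbf I_d-\widehat{\mathbf X}_i\mathbf B_i\|_F^2+\frac{\lambda_N}{\sqrt{dN}}\sum_{j=1}^p\|\mathbf B_{.j}\|_2 \tag{3}$$
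over $\mathbf B_i\in\mathbb R^{p\times d}$, where $\mathbf B_{.j}$ concatenates the $j$-th rows. It returns the support $\{j:\mathbf B_{.j}\ne0\}$. We write $\lambda=\lambda_N/(N\sqrt d)$.

### 3.2 Tangent Space Estimation

Points $y_1,\dots,y_d$ form an *$r$-frame* at $x$ if
$$0<h:=\max_k\|y_k-x\|\le r\qquad\text{and}\qquad s([y_1-x,\dots,y_d-x])\ge h/4.$$
A data point is an *anchor* if some $d$ other data points form an $r$-frame at it. We estimate its tangent space by the span of the edges $y_k-x$ of any such frame. Weighted local PCA on these $d+1$ points returns the same space.

### 3.3 The TSRank Algorithm

**Input:** data, dictionary, dimension $d$, radius $r$, threshold $t$.

1. Let $I$ index the anchors.
2. For each $i\in I$, choose a frame and compute $\widehat{\mathbf T}_i$ and $\widehat{\mathbf X}_i$.
3. **Output** a $d$-subset $\widehat S$ that minimizes $\mathcal L_t$.

### 3.4 Other considerations

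**Normalization.** Rescaling the dictionary does not change $S$. All constants below refer to the dictionary as it is passed to the algorithm.

**Computation.** Step 1 examines $d$-tuples of neighbors and step 3 examines $\binom pd$ subsets. The running time is polynomial in $n$, $p$ and $D$ for fixed $d$.

**Tuning.** The optimal sample size is attained with $r$ and $t$ that depend on the problem parameters. Exponential consistency needs no such knowledge, as noted after Proposition 4.2.

## 4 Support Recovery Guarantee

We work under the standing assumption of [1], except that ambient gradients are allowed to vanish. As in the tangent space estimate [5] on which [1] relies, manifolds have no boundary.

**Assumption 4.1.**

1. $\mathcal M$ is a compact $d$-dimensional $C^1$ submanifold of $\mathbb R^D$ with reach at least $\tau>0$.
2. The sampling law $P$ has a density between $\pi_{\min}>0$ and $\pi_{\max}$ with respect to Hausdorff measure.
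3. Each $f_j$ is $C^1$ near $\mathcal M$, and $\|\nabla f_j\|\le\Gamma$ on $\mathcal M$.
4. Exactly one $d$-subset $S$ has $s_S>0$ almost everywhere.

The letters $c,C$, with or without indices, denote positive constants that depend only on $d$ and $\pi_{\max}/\pi_{\min}$. So does $\theta\in(0,1)$, which is fixed in Lemma A.2.

Choose $q,\sigma>0$ such that
$$P(s_A=0)\ge q\quad\text{for all $d$-subsets }A\ne S,\qquad P(s_S\le\sigma)\le\theta q. \tag{4}$$
**Such $q$ and $\sigma$ always exist under Assumption 4.1.** Indeed, there are finitely many subsets, and $P(s_S\le\sigma)\to0$ as $\sigma\to0$. Define the effective sample size
$$n_r=n\,\min\{1,\;n\pi_{\min}r^d\}^d .$$

**Proposition 4.2 (Recovery without incoherence).** *Suppose Assumption 4.1 holds. Let $0<t\le\sigma/2$ and $0<r\le t\tau/(10d\Gamma)$. Then, for every $n$, TSRank satisfies*
$$\Pr(\widehat S=S)\ge1-2\binom pd e^{-cq\,n_r}.$$

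For example, take the radius $r\asymp(\log n/n)^{1/d}$ of [1] and $t=\sqrt r$. For all large $n$ the hypotheses hold and $n_r=n$, so the failure probability is at most $2\binom pd e^{-cqn}$.

Next we determine the sample complexity. Fix $d,D,p,\tau,\pi_{\min},\pi_{\max},\Gamma,q,\sigma$, and consider all instances $(\mathcal M,P,\mathcal F)$ that satisfy Assumption 4.1 and (4). Let $n^*(\alpha)$ be the least $n$ for which some estimator errs with probability at most $\alpha$ on every instance. The estimator may know the dictionary and all the parameters. Put
$$K=\frac1{\pi_{\min}}\Big(\frac{\Gamma}{\sigma\tau}\Big)^d,\qquad L=\frac{\log(p/\alpha)}q .$$

**Proposition 4.3 (Optimal sample size).** *Let $0<\alpha\le1/100$. With $t=\sigma/2$ and $r=\sigma\tau/(20d\Gamma)$, TSRank errs with probability at most $\alpha$ whenever*
$$n\ge C\big(K^{\frac d{d+1}}L^{\frac1{d+1}}+L\big).$$
*Conversely, suppose that $D\ge4d+3$, that $\pi_{\max}\ge2\pi_{\min}$, and that $q$, $\sigma/\Gamma$ and $\pi_{\min}\tau^d$ are at most $c_0$. Then*
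$$n^*(\alpha)\ge c\big(K^{\frac d{d+1}}L^{\frac1{d+1}}+L\big).$$

Up to constants, $K$ is the number of balls of radius $\sigma\tau/\Gamma$ needed to cover $\mathcal M$. The argument of [1] needs neighbors for every data point, and so uses a radius of order $(\log n/(n\pi_{\min}))^{1/d}$. That radius reaches the scale $\sigma\tau/\Gamma$ only when $n$ is of order $K\log K$. The optimal sample size is sublinear in $K$.

We now return to the convex program (3). Proposition 4.2 of [1] takes $N=n$ and assumes, besides Assumption 4.1, that
$$(1+\nu_S/\delta^2)^2\mu_S\phi_S\Gamma d<1,\qquad \lambda_N(1+\nu_S/\delta^2)^2<b_S\sqrt N/2. \tag{5}$$
Here $\delta=\inf_{\xi,j}\|\nabla f_j\|>0$ and $\phi_S=\sup_{\xi,\,j\in S}\|\nabla f_j\|$. The number $b_S$ is the infimum of the row norms of $\mathbf X_{\xi,S}^{-1}$. With $\mathbf G_\xi=\operatorname{diag}(\|\nabla f_j(\xi)\|)_{j\in S}$,
$$\mu_S=\sup_{\xi,\,k\in S,\,j\notin S}\frac{|x_{\xi k}^\top x_{\xi j}|}{\|\nabla f_k\|\|\nabla f_j\|},\qquad \nu_S=\sup_\xi\big\|\mathbf G_\xi(\mathbf X_{\xi,S}^\top\mathbf X_{\xi,S})^{-1}\mathbf G_\xi-\mathbf G_\xi^2\big\|.$$

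We replace (5) by a condition that need only hold on a Borel set $G\subset\mathcal M$. Let
$$\sigma_G=\inf_Gs_S,\qquad \varphi_G=\sup_{\xi\in G,\,k\in S}\|x_{\xi k}\|,\qquad a_G=\sup_{\xi\in G,\,j\notin S}\|x_{\xi j}\|,$$
$$\rho_G=\frac{a_G}{\sigma_G}\min\Big\{\sqrt d,\frac{\varphi_G}{\sigma_G}\Big\}.$$

**Proposition 4.4 (TSLasso).** *Suppose Assumption 4.1 holds, $\sigma_G>0$ and $\gamma:=1-\rho_G>0$. Let $0<\lambda\le\sigma_G/2$ and $\epsilon=\gamma\lambda^2/(4\Gamma^2)$.*

*(a) Let $I\neq\emptyset$. Suppose that at most a fraction $\epsilon$ of its points lie outside $G$, and that $\|\widehat\Pi_i-\Pi_{\xi_i}\|\le\gamma\sigma_G/(10\sqrt d\,\Gamma)$ for $i\in I$. Then every minimizer of (3) has support $S$.*

*(b) Run TSLasso on the anchors, with $r\le\gamma\sigma_G\tau/(20d\Gamma)$. If $P(\mathcal M\setminus G)\le\theta\epsilon$, it fails with probability at most $4e^{-c\epsilon n_r}$. If $G=\mathcal M$, it fails with probability at most $2e^{-cn_r}$.*

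*(c) Conditions (5) imply $\sigma_{\mathcal M}>0$, $\rho_{\mathcal M}<1$ and $\lambda<\sigma_{\mathcal M}/(2\sqrt{dN})$.*

Thus, under the hypotheses of [1], the same convex program run on the anchors fails with probability at most $2e^{-cn}$ for large $n$, in place of $4n^{-2/d}$. The admissible range of the penalty is also wider, by a factor of at least $\sqrt{dN}$.

The upper bounds rest on one counting lemma, which says that a set of probability $q$ contains about $qn_r$ anchors. The lower bound rests on a parity phenomenon. For a random orthogonal matrix $\mathbf O$, the matrix $\mathbf I+\mathbf O$ is singular if $\det\mathbf O=-1$ and almost surely invertible if $\det\mathbf O=1$. Yet the images of $d-1$ given vectors under $\mathbf O$ have the same law in both cases. We hide such matrices in small cells of a manifold, so that a cell says nothing about $S$ until it receives $d+1$ points.

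## 5 Examples

**Real-valued coordinates.** If some $f_k$ with $k\in S$ is real-valued, it attains a maximum on $\mathcal M$, and $s_S=0$ there. Hence $\nu_S=\infty$ and (5) fails. Proposition 4.2 still applies, and Proposition 4.4 allows a small neighborhood of the singular set to be left out of $G$.

**TSLasso needs an extra condition.** Sample the unit circle uniformly and use polar coordinates $(\varrho,\vartheta)$. Let $f_1=\vartheta+3\varrho$ and $f_2=h(\vartheta)+\varrho$, where $h$ is smooth, periodic and constant on an arc, and $h'^2$ has mean one. Assumption 4.1 holds with $S=\{1\}$.

Scale each function to unit empirical mean square gradient, as in [1], and supply the exact tangents. Then $x_{i1}^2=1/10$, while the average of $x_{i2}^2$ tends to $1/2$. If a minimizer had support $\{1\}$, the residuals in (7) below would be the same at all points. Optimality would then force $\sum_ix_{i2}^2\le\sum_ix_{i1}^2$. So, with probability tending to one, TSLasso fails for every $\lambda>0$.

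## 6 Discussion and Related Work

The closest result is Proposition 4.2 of [1]; a conference version of that work is [2]. Sparse regression on manifold gradients goes back to ManifoldLasso [6]. Later work selects nearly orthonormal columns at a single point [7], or circular coordinates that span a cohomology space [8]. These are different selection problems. We know of no earlier incoherence-free guarantee, or sample size lower bound, for the problem of [1].

Grillet and Souto [9] showed that close pairs among about $\operatorname{vol}(\mathcal M)^{1/2}$ points suffice to estimate the dimension. Our use of close tuples is in the same spirit. Proposition 4.3 shows that selecting coordinates has the larger exponent $d/(d+1)$ when $d\ge2$.

Several techniques are borrowed. Lower bounds in which low-order collisions carry no information are familiar from distribution testing [10]. The coloring argument in Lemma A.2 follows Janson [11]. Lemma A.3 uses the primal-dual witness method [12], as [1] does. Its formula for the residual is standard in the kernel view of the Group Lasso [13], and its first bound is a form of Tropp's exact recovery condition [14].

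Some limitations remain. As in the theory of [1], the data lie exactly on $\mathcal M$. We have not optimized the dependence of the constants on $d$, and TSRank enumerates subsets. The lower bound concerns the whole class of Assumption 4.1, and we do not claim it for the subclass that satisfies (5).

# Supplementary Materials

## A Proofs

### A.1 Frames and Anchors

**Lemma A.1.** *Let $x\in\mathcal M$ and $r\le\tau/20$.*

*(a) If $\widehat\Pi$ projects onto the span of the edges of an $r$-frame at $x$ with vertices in $\mathcal M$, then $\|\widehat\Pi-\Pi_x\|\le2\sqrt d\,r/\tau$.*

*(b) $P(\bar B(x,2r))\le C\pi_{\min}r^d$, and an $r$-separated subset of $\mathcal M\cap\bar B(x,4r)$ has at most $17^d$ points.*

*(c) $d$ independent draws from $P$ form an $r$-frame at $x$ with probability at least $c(\pi_{\min}r^d)^d$.*

*Proof.* (a) Let $\mathbf E$ be the matrix of edges. By (1), $\|(\mathbf I-\Pi_x)\mathbf E\|\le\sqrt d\,h^2/(2\tau)$. A unit vector in the span equals $\mathbf Ev$ with $\|v\|\le4/h$. Hence $\|(\mathbf I-\Pi_x)\widehat\Pi\|\le2\sqrt d\,h/\tau$. For projections of equal rank, this norm equals $\|\widehat\Pi-\Pi_x\|$.

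(b) Let $U=\mathcal M\cap\bar B(x,\tau/4)$ and $\Psi(y)=\Pi_x(y-x)$. For $y,z\in U$, (1) and (2) give
$$\|(\mathbf I-\Pi_x)(y-z)\|\le\frac{\|y-z\|^2}{2\tau}+\frac{\|x-z\|}\tau\|y-z\|\le\frac12\|y-z\|.$$
Therefore $\frac34\|y-z\|\le\|\Psi(y)-\Psi(z)\|\le\|y-z\|$, which gives the volume bound. The images of the separated points are centers of disjoint balls of radius $r/4$ inside a ball of radius $17r/4$. This gives the count.

(c) Let $B$ be the open ball of radius $\tau/8$ about the origin of the tangent space. The set $\Psi(U)\cap B$ is nonempty and closed in $B$. Its preimages lie within $\tau/6$ of $x$, so it is also open, by invariance of domain. Thus $B\subset\Psi(U)$.

Fix an orthonormal tangent basis $(e_k)$. Require that $y_k\in U$ and that $\Psi(y_k)$ lie within $r/(8\sqrt d)$ of $re_k/4$. Since $\Psi$ is 1-Lipschitz, each of these $d$ events has probability at least $c\pi_{\min}r^d$. When all of them hold, $h\le\frac43\cdot\frac{3r}8=r/2$ and $s(\mathbf E)\ge s(\Pi_x\mathbf E)\ge r/4-r/8\ge h/4$. ∎

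Let $N(E)$ denote the number of anchors in a set $E$.

**Lemma A.2.** *There are $c,c_1>0$ and $\theta\in(0,1)$ such that, for all $r\le\tau/20$, $q\in(0,1]$ and Borel $E\subset\mathcal M$:*

*(a) if $P(E)\ge q$, then $\Pr(N(E)\le c_1qn_r)\le2e^{-cqn_r}$;*

*(b) if $P(E)\le\theta q$, then $\Pr(N(E)\ge c_1qn_r)\le2e^{-cqn_r}$.*

*Proof.* The count $N(E)$ cannot decrease when points are added or $r$ grows. From one i.i.d. sequence, take initial segments of Poisson length with means $n/2$ and $2n$. Call their counts $N_-$ and $N_+$. By the Poisson Chernoff bound, each of $N_-\le N(E)$ and $N(E)\le N_+$ fails with probability at most $e^{-n/6}\le e^{-qn_r/6}$.

With $\chi=17^d$, we claim that
$$\mathbb Ee^{-N_-/\chi}\le e^{-c_2P(E)n_r},\qquad \mathbb Ee^{N_+/\chi}\le e^{C_2P(E)n_r}. \tag{6}$$
The lemma then follows from Markov's inequality, with $c_1=\chi c_2/2$ and $\theta=\min\{1/2,\,c_2/(4C_2)\}$.

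Let $u=n\pi_{\min}r^d$, and suppose first that $u\le1$. Take a maximal $r$-separated set $\{z_a\}\subset\mathcal M$ and a Borel partition of $\mathcal M$ into sets $V_a\subset\bar B(z_a,r)$. Put $U_a=\mathcal M\cap\bar B(z_a,2r)$. By Lemma A.1(b), each $U_a$ meets fewer than $\chi$ others. We can therefore color the indices with $\chi$ colors so that sets $U_a$ of the same color are disjoint.

Consider a Poisson process of intensity $\nu P$, with $\nu\in\{n/2,2n\}$. Let $Y_a$ count its anchors in $E\cap V_a$. This variable depends only on the points in $U_a$, so variables of the same color are independent. Put $\mu_a=\nu P(E\cap V_a)$ and $m_a=\nu P(U_a)\le Cu$.

We have $Y_a\ge1$ if $U_a$ contains exactly $d+1$ points, the first lies in $E\cap V_a$, and the others form a frame at it. By Lemma A.1(c),
$$\Pr(Y_a\ge1)\ge e^{-m_a}\frac{\nu^{d+1}}{(d+1)!}P(E\cap V_a)\,c(\pi_{\min}r^d)^d\ge c\mu_au^d.$$
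Hence $\mathbb Ee^{-Y_a}\le1-\frac12\Pr(Y_a\ge1)\le e^{-c\mu_au^d}$.

For the other direction, let $Z$ and $W$ count all the points in $E\cap V_a$ and in $U_a$. Then $e^{Y_a}-1\le Ze^W\mathbf 1\{W>d\}$ and $\mathbb E[Z\mid W]=W\mu_a/m_a$. So
$$\mathbb Ee^{Y_a}-1\le\mu_a\sum_{k\ge d}\frac{e^{k+1}m_a^k}{k!}\le C\mu_au^d.$$

Hölder's inequality across colors, with independence within each color, gives
$$\mathbb Ee^{\pm\sum_aY_a/\chi}\le\prod_a(\mathbb Ee^{\pm Y_a})^{1/\chi}.$$
Since $\sum_a\mu_a=\nu P(E)$ and $n_r=nu^d$, this proves (6).

If $u>1$, then $n_r=n$. The first bound in (6) follows by shrinking $r$ until $u=1$. The second holds because $N_+$ is at most a Poisson variable of mean $2nP(E)$. ∎

### A.2 Proof of Proposition 4.2

Since $s_S\le\Gamma$ everywhere, (4) forces $\sigma<\Gamma$, and so $r\le\tau/20$. By Lemma A.1(a), for every anchor and every $d$-subset $A$,
$$|s(\widehat{\mathbf X}_{iA})-s_A(\xi_i)|\le\|\widehat\Pi_i-\Pi_{\xi_i}\|\sqrt d\,\Gamma\le2d\Gamma r/\tau\le t.$$
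It follows that
$$\mathcal L_t(S)\le N(\{s_S\le\sigma\}),\qquad \mathcal L_t(A)\ge N(\{s_A=0\}).$$
Apply Lemma A.2(b) to the first set, and Lemma A.2(a) to the second for each $A\ne S$. Outside an event of probability $2\binom pd e^{-cqn_r}$, we obtain $\mathcal L_t(S)<c_1qn_r<\mathcal L_t(A)$ for all $A\ne S$. ∎

### A.3 Proof of Proposition 4.4

**Lemma A.3.** *Let $\mathbf X_1,\dots,\mathbf X_N\in\mathbb R^{d\times p}$ have columns $x_{ij}$ of norm at most $\Gamma$. Call $i$ good if $s(\mathbf X_{iS})\ge\sigma_0>0$, $\|x_{ik}\|\le\varphi$ for $k\in S$, and $\|x_{ij}\|\le a$ for $j\notin S$. Suppose at most a fraction $\epsilon$ of the indices are not good. Put $\rho=(a/\sigma_0)\min\{\sqrt d,\varphi/\sigma_0\}$. If $\lambda>0$ satisfies*
$$\rho^2+\epsilon\Gamma^2/\lambda^2<1\qquad\text{and}\qquad\lambda^2<(1-\epsilon)\sigma_0^2,$$
*then every minimizer of (3) with these matrices has support $S$.*

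*Proof.* Write $\|Z\|_N^2=N^{-1}\sum_i\|Z_i\|_F^2$. After division by $N$, the objective is $\frac12\|\mathbf I-\mathbf X\mathbf B\|_N^2+\lambda\sum_j\|\mathbf B_{.j}\|_N$.

Take any minimizer among those $\mathbf B$ supported in $S$. Let $\mathbf R_i=\mathbf I-\mathbf X_i\mathbf B_i$, $v_k=\|\mathbf B_{.k}\|_N$ and $\mathbf V=\operatorname{diag}(v_k)_{k\in S}$. The optimality conditions give $\lambda\mathbf B_{iS}=\mathbf V\mathbf X_{iS}^\top\mathbf R_i$ and $\|x_k^\top\mathbf R\|_N\le\lambda$ for $k\in S$. With $\mathbf M_i=\lambda\mathbf I+\mathbf X_{iS}\mathbf V\mathbf X_{iS}^\top$, these become
$$\mathbf R_i=\lambda\mathbf M_i^{-1},\qquad\|\mathbf M^{-1}x_k\|_N\le1\quad(k\in S). \tag{7}$$

Fix $j\notin S$ and a good $i$. We bound $\|\mathbf M_i^{-1}x_{ij}\|$ in two ways. First, $x_{ij}=\mathbf X_{iS}w$ with $\|w\|\le a/\sigma_0$, so
$$\|\mathbf M_i^{-1}x_{ij}\|^2\le\frac{a^2}{\sigma_0^2}\sum_{k\in S}\|\mathbf M_i^{-1}x_{ik}\|^2. \tag{8}$$
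Second, let $k$ minimize $v_k$ and put $m=\lambda+v_k\sigma_0^2$. Then $\mathbf M_i\succeq m\mathbf I$, and
$$\mathbf X_{iS}^\top\mathbf M_i^{-1}\mathbf X_{iS}=\big(\lambda(\mathbf X_{iS}^\top\mathbf X_{iS})^{-1}+\mathbf V\big)^{-1}\succeq(\lambda\sigma_0^{-2}\mathbf I+\mathbf V)^{-1}.$$
The $(k,k)$ entry gives $\varphi\|\mathbf M_i^{-1}x_{ik}\|\ge\sigma_0^2/m$. Therefore
$$\|\mathbf M_i^{-1}x_{ij}\|\le\frac am\le\frac{a\varphi}{\sigma_0^2}\|\mathbf M_i^{-1}x_{ik}\|. \tag{9}$$

At the remaining indices, $\|\mathbf M_i^{-1}x_{ij}\|\le\Gamma/\lambda$. Averaging (8) or the square of (9), and using (7), we get
$$\|\mathbf M^{-1}x_j\|_N^2\le\rho^2+\epsilon\Gamma^2/\lambda^2<1.$$
Thus $\|x_j^\top\mathbf R\|_N<\lambda$ for all $j\notin S$, and $\mathbf B$ is a global minimizer. All minimizers have the same residual, by strict convexity of the squared loss. Hence all of them vanish outside $S$.

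Finally, suppose $v_k=0$ for some $k\in S$. For good $i$, take a unit vector $w$ orthogonal to the other columns of $\mathbf X_{iS}$. Then $\mathbf M_iw=\lambda w$ and $|w^\top x_{ik}|\ge\sigma_0$, so $\|\mathbf M_i^{-1}x_{ik}\|\ge\sigma_0/\lambda$. Now (7) gives $(1-\epsilon)\sigma_0^2\le\lambda^2$, a contradiction. ∎

*Proof of Proposition 4.4.* (a) Let $\eta=\gamma/10$, and note that $\sigma_G\le\varphi_G\le\Gamma$. For the matrices $\widehat{\mathbf X}_i$, the points in $G$ are good with
$$\sigma_0=(1-\eta)\sigma_G,\qquad\varphi=(1+\eta)\varphi_G,\qquad a=a_G+\eta\sigma_G/\sqrt d.$$
These values give $\rho\le(\rho_G+\eta)(1+\eta)(1-\eta)^{-2}\le e^{-\gamma/2}$. So $\rho^2+\epsilon\Gamma^2/\lambda^2\le1-\gamma/2+\gamma/4<1$. Also $\epsilon\le1/16$, so $\lambda^2\le\sigma_G^2/4<(1-\epsilon)\sigma_0^2$. Lemma A.3 applies.

(b) Lemma A.1(a) gives the accuracy required in (a). By Lemma A.2, $N(\mathcal M)>c_1n_r$ except with probability $2e^{-cn_r}$. This suffices when $G=\mathcal M$. In general, the same lemma gives $N(\mathcal M\setminus G)<c_1\epsilon n_r$ except with probability $2e^{-c\epsilon n_r}$, and (a) applies.

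(c) Let $h_S=1+\nu_S/\delta^2\ge1$. The definition of $\nu_S$ gives $\|(\mathbf X_{\xi,S}^\top\mathbf X_{\xi,S})^{-1}-\mathbf I\|\le\nu_S/\delta^2$, so $\sigma_{\mathcal M}^{-2}\le h_S$. For $j\notin S$,
$$\sigma_{\mathcal M}\|x_{\xi j}\|\le\|\mathbf X_{\xi,S}^\top x_{\xi j}\|\le\sqrt d\,\mu_S\phi_S\Gamma.$$
Hence $\rho_{\mathcal M}\le h_S\mu_S\phi_S\Gamma d<1$. Lastly, $b_S\le1/\sigma_{\mathcal M}\le h_S\sigma_{\mathcal M}$, and the second condition in (5) gives the bound on $\lambda$. ∎

### A.4 Proof of Proposition 4.3

For the stated radius, $n_r\ge\min\{n,\,cn^{d+1}/K^d\}$. By Proposition 4.2 it suffices that $n_r\ge CL$. This proves the upper bound.

For the lower bound, rescale so that $\Gamma=1$. We may take $D=4d+3$, since extra coordinates can be set to zero. We describe a common setting, prove two lemmas, and then give one construction for each term of the bound.

**Manifolds.** Let $\mathbb T=(\mathbb R/R\mathbb Z)^d$ with $R^d=1/(2\pi_{\min})$. For small $c_0$ we have $R\ge56\tau$. Let $\iota:\mathbb T\to\mathbb R^{2d}$ be the isometric embedding as a product of circles. It satisfies $\|D^2\iota\|\le7/R$, and its chords are at least half as long as the corresponding distances in $\mathbb T$.

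Consider smooth maps $g:\mathbb T\to\mathbb C^{d+1}$ with
$$\|Dg\|\le d^{-1/2},\qquad\|D^2g\|\le1/(8\tau). \tag{10}$$
Let $\Phi(x)=(\iota(x),g(x),0)$ and $\mathcal M=\Phi(\mathbb T)$. Let $P$ be the image of the uniform law on $\mathbb T$. The volume Jacobian of $\Phi$ lies in $[1,\sqrt e]$, so the density lies in $[\pi_{\min},2\pi_{\min}]$.

We have $\|D^2\Phi\|\le1/(4\tau)$. By Taylor's formula, the distance of $\Phi(x')-\Phi(x)$ from the tangent space at $\Phi(x)$ is at most
$$\operatorname{dist}(x,x')^2/(8\tau)\le\|\Phi(x')-\Phi(x)\|^2/(2\tau).$$
So the reach is at least $\tau$, by (1).

**Dictionaries.** Near $\mathcal M$, use the radially extended torus coordinate $x$, the coordinate $y\in\mathbb C^{d+1}$, and the last coordinate $\zeta$. We take $f_j=(F_j(x,y)+\zeta)/10$, with $F_j$ smooth and $\|\nabla F_j\|\le9$ on $\mathcal M$. Then $1/10\le\|\nabla f_j\|\le1$ on $\mathcal M$.

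Let $\mathbf J_A(x)$ be the Jacobian of $x\mapsto F_A(x,g(x))$. It has the same rank as $\mathbf X_{\Phi(x),A}$. Since $\|D\Phi\|\le2$,
$$s_A(\Phi(x))\ge s(\mathbf J_A(x))/20. \tag{11}$$

**Cells and codewords.** Divide $\mathbb T$ into $M$ equal cubical *cells* of side $\ell$, where $M\ge C_0L$ and $C_0=200/\theta^2$. Declare $H=\lceil4\cdot3^dqM\rceil$ of them *active*. For small $c_0$,
$$C_0\log(p/\alpha)\le H\le5\cdot3^dqM\le M/2.$$
Split every cell into $3^d$ equal *tiles*. The central tile of an active cell is its *core*. The cores have total probability at most $5q$, and any $H/4$ or more of them have total probability at least $q$.

Let $m=p-d+1\ge2$. Choose sign vectors $\omega^d,\dots,\omega^p$, indexed by the active cells, such that any two agree on at least $H/4$ cells and disagree on at least $H/4$ cells. By Hoeffding's inequality, random signs fail with probability at most $m^2e^{-H/8}<1$, so such vectors exist.

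Under hypothesis $j\in\{d,\dots,p\}$, the true support will be $S_j=\{1,\dots,d-1,j\}$. The dictionary will be the same under all hypotheses. The map $g$ will vanish outside the active cells. Its restrictions to the active cells $Q$ will be independent, with laws that depend on $j$ only through $\omega^j_Q$.

**Lemma A.4.** *Let $1\le k\le d+1$. Suppose that the joint law of the values of $g$ at any fewer than $k$ points of an active cell does not depend on the sign of that cell. If $n^k\le cM^{k-1}L$ and $j$ is uniform, then every estimator of $j$ errs with probability greater than $2\alpha$.*

*Proof.* Put $u=(2n/M)^k$. Since $m\ge p/d$, we have $\log(p/\alpha)\le C\log(m/\alpha)$. For small $c$ the hypothesis therefore gives $Hu\le\frac18\log(m/\alpha)$. In particular $u\le1/8$.

Let $\mathcal U$ be the set of active cells that receive at least $k$ points. Then $\mathbb E|\mathcal U|\le Hu$. The torus coordinates of the sample are independent of $j$. Given these coordinates, the law of the data depends on $j$ only through $(\omega^j_Q)_{Q\in\mathcal U}$. There are thus at most $2^{|\mathcal U|}$ distinct conditional laws, and the conditional probability of success is at most $2^{|\mathcal U|}/m$.

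Suppose $m\ge1/\alpha$. Then $\mathbb E|\mathcal U|\le\frac14\log m\le\frac12\lfloor\log_2m\rfloor$. By Markov's inequality, $2^{|\mathcal U|}\le m/2$ with probability at least $1/2$. The error probability is at least $1/4$.

Suppose $m<1/\alpha$. Then $Hu\le\frac14\log(1/\alpha)$. In a sample of Poisson size with mean $2n$, no active cell receives $k$ or more points with probability at least $(1-u)^H\ge e^{-2Hu}\ge\sqrt\alpha$. Independently, the inactive cells receive a Poisson number of points with mean at least $n$, and this number is at least $n$ with probability at least $1/2$. When both events occur, the first $n$ points have $\mathcal U=\emptyset$. So $\Pr(\mathcal U=\emptyset)\ge\sqrt\alpha/2$, and the error probability is at least $\sqrt\alpha/4>2\alpha$. ∎

**Lemma A.5.** *For every tile $T$ and $\varepsilon\in(0,1)$ there is a smooth map $w^T:\mathbb T\to\mathbb R^d$ that vanishes outside $T$ and is analytic in its interior. It satisfies $\|w^T\|\le\varepsilon$ and $\|Dw^T\|\le2$, and $s(Dw^T)\ge1/2$ on all but a fraction $\varepsilon$ of $T$.*

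*Proof.* Let $z\in(0,1)^d$ be the rescaled coordinate on $T$. Put
$$\varphi(z)=\exp\Big(-\eta\sum_k\frac1{z_k(1-z_k)}\Big),\qquad h(v)=\int_0^v\tanh(\eta^{-1}\sin2\pi v')\,dv'.$$
The function $h$ is analytic and 1-periodic, with $|h'|\le1$. Fix $\eta>0$ so small that, for every integer $\nu\ge1$, the numbers $\varphi(z)$ and $|h'(\nu z_k)|$ all exceed $0.9$ outside a fraction $\varepsilon$ of $T$. Set $w^T=\frac{\ell}{3\nu}\varphi(z)(h(\nu z_k))_{k\le d}$. Then $w^T=O(1/\nu)$ and $Dw^T=\varphi\operatorname{diag}(h'(\nu z_k))+O(1/\nu)$ uniformly. Take $\nu$ large. ∎

We always take $\varepsilon\le\theta q/2$, and let $w$ be the sum of the $w^T$ over all tiles that are not cores. For an active cell $Q$, let $\psi_Q:\mathbb T\to[0,1]$ be a smooth cutoff that vanishes outside $Q$, equals one on its core, and is analytic inside each tile. A rescaled product of the usual $e^{-1/v}$ steps has these properties, with $\|D^i\psi_Q\|\le C\ell^{-i}$ for $i=1,2$.

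**First construction ($k=d+1$).** Index the coordinates of $\mathbb C^{d+1}$ by $1,\dots,d-1,+,-$. For an orthogonal matrix $\mathbf O$ with rows $o_1,\dots,o_d$, let $\mathbf A(\mathbf O)$ have rows
$$e_1+o_1,\ \dots,\ e_{d-1}+o_{d-1},\ \ e_d+o_d,\ \ e_d-o_d.$$
Under hypothesis $j$, draw $\mathbf O_Q$ from Haar measure conditioned on $\det\mathbf O_Q=\omega_Q^j$. Draw $b_Q$ uniformly from $(\mathbb R/2\pi\mathbb Z)^{d+1}$. All draws are independent. On an active cell $Q$, with rescaled coordinate $z\in[0,1]^d$, set
$$g(x)=a\ell\,\psi_Q(x)\exp\big(\mathrm i(\mathbf A(\mathbf O_Q)z+b_Q)\big).$$
The exponential acts coordinatewise, and $a>0$ is chosen below. The dictionary is
$$F_l=w_l+\sum_Q\psi_Q\operatorname{Re}y_l\quad(l<d),\qquad F_l=w_d+\sum_Q\psi_Q\operatorname{Re}y_{\omega_Q^l}\quad(l\ge d).$$

*Up to $d$ points reveal nothing.* The values of $g$ at $z_1,\dots,z_d$ are determined by $\mathbf A(\mathbf O_Q)z_1+b_Q$ and the vectors $\mathbf O_Q(z_i-z_1)$. The first is uniform and independent of $\mathbf O_Q$. Let $\mathbf H$ be the reflection in a hyperplane that contains the $d-1$ differences $z_i-z_1$. Then $\mathbf O_Q\mathbf H$ acts on these differences as $\mathbf O_Q$ does, and it is Haar distributed with the opposite determinant. So the hypothesis of Lemma A.4 holds with $k=d+1$.

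*Wrong subsets.* On the core of $Q$, for $l\ge d$,
$$\mathbf J_{S_l}=-a\,\mathbf S(x)\big(\mathbf I+\operatorname{diag}(1,\dots,1,\omega_Q^l)\mathbf O_Q\big), \tag{12}$$
where $\mathbf S(x)$ is the diagonal matrix of the sines of the relevant phases. The orthogonal matrix added to $\mathbf I$ has determinant $\omega_Q^l\omega_Q^j$. If $\mathbf O$ is orthogonal with $\det\mathbf O=-1$, then
$$\det(\mathbf I+\mathbf O)=\det\mathbf O\,\det(\mathbf O^\top+\mathbf I)=-\det(\mathbf I+\mathbf O),$$
so $\mathbf I+\mathbf O$ is singular. Thus $S_l$ loses rank on at least $H/4$ cores when $l\ne j$.

Every $d$-subset not of the form $S_l$ contains two indices $l,l'\ge d$. Their functions coincide on at least $H/4$ cores. Hence $P(s_A=0)\ge q$ for all $A\ne S_j$.

*The true subset on the cores.* For $l=j$, the orthogonal matrix in (12) is Haar distributed on $SO(d)$. The function $\det(\mathbf I+\mathbf O)$ is analytic on this connected group and nonzero at the identity, so it is almost surely nonzero. At each fixed $x$, the phases are uniform and independent of $\mathbf O_Q$. Therefore $\mathbf J_{S_j}(x)/a$ is almost surely invertible, and its law depends only on $d$. By Fubini's theorem, almost surely $s_{S_j}>0$ almost everywhere on the cores.

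Choose a constant $\beta>0$ with $\Pr(s(\mathbf J_{S_j}(x)/a)\le\beta)\le\theta/20$, and set $a=20\sigma/\beta$. By (11), the fraction of a core on which $s_{S_j}\le\sigma$ has mean at most $\theta/20$. These $H$ fractions are independent. By Hoeffding's inequality, their average is at most $\theta/10$ except with probability $e^{-H\theta^2/200}\le\alpha$. Outside this exceptional event, the cores contribute at most $\theta q/2$ to $P(s_{S_j}\le\sigma)$.

*The true subset elsewhere.* On any other tile, $\|\mathbf J_{S_j}-Dw\|\le Ca\le1/4$ for small $c_0$. So $s_{S_j}\ge1/80>\sigma$ outside a fraction $\theta q/2$ of the tile. The determinant of $\mathbf J_{S_j}$ is analytic inside the tile and not identically zero, so it is nonzero almost everywhere.

*The number of cells.* We have $\|Dg\|\le Ca$ and $\|D^2g\|\le Ca/\ell$. On $\mathcal M$, $\|\nabla F_l\|\le3+Ca$. Hence (10) and the gradient bound hold if $\ell\ge C_1\sigma\tau$ and $c_0$ is small. This permits the choice
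$$M=M_1:=\lfloor R/(C_1\sigma\tau)\rfloor^d,\qquad cK\le M_1\le CK,$$
provided that $M_1\ge C_0L$.

The random instance therefore satisfies Assumption 4.1 and (4), with support $S_j$, except with probability $\alpha$. By Lemma A.4, if $n^{d+1}\le cK^dL$, every estimator errs with probability greater than $\alpha$ on some admissible instance. We conclude that
$$n^*(\alpha)\ge cK^{\frac d{d+1}}L^{\frac1{d+1}}\qquad\text{if }M_1\ge C_0L. \tag{13}$$

**Second construction ($k=1$).** Take any $d$-th power $M\ge C_0L$. Under hypothesis $j$, let $g_+=b\sum_Q\omega_Q^j\psi_Q$, and let the other coordinates of $g$ vanish. Choose $b>0$ small enough for (10).

Use Lemma A.5 with $\varepsilon\le\min\{b,\theta q/2\}$, and write $w^Q$ for the map attached to the core of $Q$. Define
$$F_l=w_l+\sum_Qw_l^Q\quad(l<d),\qquad F_l=w_d+\sum_Qw_d^Q\,\frac{1+\omega_Q^l\operatorname{Re}y_+/b}2\quad(l\ge d).$$
On $\mathcal M$, over the core of $Q$, the fraction equals one if $\omega_Q^l=\omega_Q^j$ and zero otherwise. In particular $\|\nabla F_l\|\le3$ on $\mathcal M$.

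The restriction of $F_{S_j}$ to $\mathcal M$ is the sum of the $w^T$ over all tiles. By analyticity and (11), it has rank $d$ almost everywhere and $P(s_{S_j}\le\sigma)\le\theta q$. Every other $d$-subset contains some $l\ge d$ with $l\ne j$, and $F_l$ vanishes on $\mathcal M$ over at least $H/4$ cores. So all these instances are admissible. The hypothesis of Lemma A.4 is vacuous for $k=1$, and we obtain
$$n^*(\alpha)\ge cL. \tag{14}$$

**Conclusion.** If $M_1\ge C_0L$, the lower bound follows from (13) and (14). Otherwise $K\le CL$, so $K^{d/(d+1)}L^{1/(d+1)}\le CL$, and (14) alone suffices. ∎
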